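\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\veps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\given}{\,|\,}

\title{A short proof of contraction for priors with $p$--exponential tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Agapiou, Castillo and Egels on contraction of fractional posteriors for series priors with $p$--exponential tails. One application of the Cauchy--Schwarz inequality bounds the posterior in terms of the prior Laplace transform of the squared distance to the truth. This transform factorises over the coefficients, and a single computation then gives the rate for all tail indices and all regularities. The proof needs neither symmetry nor an upper tail bound beyond a finite variance, and its conclusion is non-asymptotic. As applications, we derive the matching lower bound for every $p>0$, adaptation as $p\to0$, and the upper bound for the standard posterior.
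\end{abstract}

\noindent\textbf{Keywords:} Bayesian nonparametrics, contraction rates, fractional posteriors, Laplace transform, series priors.

\section{Introduction}

The speed at which a nonparametric posterior distribution concentrates depends on how well the prior fits the unknown function. For a random series prior, the fit is governed by the decay of the scalings of the coefficients and by the \emph{tails} of their distribution. When the scalings decay too fast, a Gaussian prior pays a polynomial price in the rate \citep{vz08,ic08}. Heavier tails reduce this price.

For tails of order $\exp(-|t|^p/p)$ with $1\le p\le2$, this effect was quantified by \cite{adh21}, through log-concavity, small ball estimates and a concentration inequality of Talagrand. For Laplace priors, \cite{dfg} obtain sharp rates over Besov balls using Wasserstein distances and Poincar\'e inequalities. At the other extreme, \cite{AC} showed that polynomial tails yield adaptation to smoothness. Recently, \cite{ACE} covered all $p>0$. Their main result, Theorem~1 of that paper, is a rate for fractional posteriors in white noise which, for oversmoothing priors, approaches the minimax rate as $p\to0$.

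Their proof bounds from below the prior mass of an $L^2$--ball and then calls on a general contraction theorem for fractional posteriors (\citealp{ltcr23}; see also \citealp{bpy19}). A ball is not a product set, so one has to fit a tractable event inside it. This takes two separate constructions, for oversmoothing and for undersmoothing priors, and the first splits further according to the position of $p$ relative to $2$. We know of no other proof of the result in this generality.

Our aim is to show that these steps can be dispensed with if one works with
\begin{equation}\label{psi}
\Psi(t):=-\log\int e^{-t\|f-f_0\|_2^2}\,d\Pi(f),\qquad t>0,
\end{equation}
where $\Pi$ is the prior and $f_0$ the truth. For independent coefficients, $\Psi$ is exactly a sum of one-dimensional terms.

This quantity has a long history. Up to normalisation, it is the Bayesian resolvability of \cite{zhang06}, who used it to bound the risk of fractional posteriors; see also \cite{kv13} and \cite{ar20}. Laplace transforms are likewise a classical tool for small deviations of random series \citep{lif97}. Bounds on the expected mass of fractional posteriors under prior mass conditions appear in \cite{jpbm}, and the control of the posterior denominator by negative moments of the likelihood ratio appears, for instance, in \cite{zg20}. Lemma~\ref{lem:post} below is a variant of these bounds, designed to have a direct proof in the Gaussian model.

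The contributions of this paper are as follows.
\begin{enumerate}
\item We prove Theorem~1 of \cite{ACE}, for its whole range of parameters, in about one page and without using any result from contraction theory. The hypotheses are weaker, and the conclusion is an exponential bound valid for every $n$.
\item The same inequality gives short proofs of the two other series prior theorems in the body of that paper. The lower bound, proved there for $p\le1$, is obtained for all $p>0$. The adaptation theorem is obtained with one assumption fewer and a smaller logarithmic factor.
\item We extend the upper bound to the standard posterior for all priors covered by their Theorem~1. They proved this extension for oversmoothing Laplace priors.
\end{enumerate}

\emph{Densities with $p$--tails.} For $p>0$, write $h_p$ for the probability density proportional to $\exp(-|t|^p/p)$ on $\mathbb R$. We work with any density $h$ such that, for some $c_0,c_1>0$,
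\begin{equation}\label{cond}
h(t)\ge c_0e^{-c_1|t|^p}\quad\text{for all }t\in\mathbb R,\qquad\qquad m_2:=\int t^2h(t)\,dt<\infty .
\end{equation}
\cite{ACE} say that $h$ has $p$--tails if it is symmetric, satisfies the lower bound in \eqref{cond}, and obeys $\int_x^\infty h\le d_0e^{-d_1x^q}$ for large $x$, with $d_0,d_1>0$ and $q\in(0,p]$. Such a density has moments of all orders, so it satisfies \eqref{cond}.

\medskip
\emph{Outline.} The setting and the statements are in Section~\ref{sec:series}. Section~\ref{sec:disc} compares the argument with the original one, and Section~\ref{sec:proof} contains the complete proof of the main theorem. The applications in items 2 and 3 are proved in the Supplementary material, on which Section~\ref{sec:proof} does not depend.

\section{Series priors}\label{sec:series}

We identify $f\in L^2[0,1]$ with its sequence of coefficients $(f_k)\in\ell^2$ in an orthonormal basis. In the Gaussian white noise model one observes $X=(X_k)_{k\ge1}$, where
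\begin{equation}\label{model}
X_k=f_k+\xi_k/\sqrt n
\end{equation}
and the $\xi_k$ are independent standard normal variables. Let $P_f$ be the law of $X$ and $E_f$ the corresponding expectation. For $u\in\ell^2$, the variable $\xi(u):=\sum_k\xi_ku_k$ has law $\mathcal N(0,\|u\|_2^2)$. When $X\sim P_{f_0}$, the likelihood ratio raised to a power $\rho\in(0,1]$ is
\[
\Lambda(f):=\Big(\frac{dP_f}{dP_{f_0}}(X)\Big)^{\rho}=\exp\Big\{\rho\,\xi(u)-\frac\rho2\|u\|_2^2\Big\},\qquad u=\sqrt n\,(f-f_0).
\]
The $\rho$--posterior associated with a prior $\Pi$ on $\ell^2$ is then
\[
\Pi_\rho[A\given X]=\frac{\int_A\Lambda\,d\Pi}{\int\Lambda\,d\Pi}.
\]
The denominator is almost surely positive, and finite because $E_{f_0}\Lambda(f)\le1$. The choice $\rho=1$ gives the standard posterior $\Pi[\,\cdot\given X]$.

\medskip
\emph{Definition of the prior.} Given $\alpha>0$ and a density $h$ satisfying \eqref{cond}, let $\Pi$ be the law of
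\begin{equation}\label{prior}
f_k=\sigma_k\zeta_k,\qquad \sigma_k=k^{-1/2-\alpha},\qquad \zeta_k\overset{\text{i.i.d.}}{\sim}h .
\end{equation}
Since $m_2<\infty$, this is a prior on $\ell^2$.

\medskip
\emph{Regularity of $f_0$ and rate.} For $\beta,L>0$, let $\cF^\beta(L)$ be the set of $f$ with $|f_k|\le Lk^{-1/2-\beta}$ for all $k\ge1$, and put
\begin{equation}\label{rate}
\veps_n:=\begin{cases}
n^{-\frac{\beta}{1+2\beta+p(\alpha-\beta)}},&\alpha\ge\beta,\\[2pt]
n^{-\frac{\alpha}{1+2\alpha}},&\alpha\le\beta .
\end{cases}
\end{equation}
The two expressions agree at $\alpha=\beta$, and $n\veps_n^2\to\infty$ in both cases.

\subsection{Contraction rate for a fixed tail index}

\begin{thm}[Upper bound]\label{thm:upper}
Let $p,\alpha,\beta,L>0$ and $\rho\in(0,1)$, and let $\Pi$ be the prior \eqref{prior} with $h$ satisfying \eqref{cond}. There is a constant $M>0$ such that, for all $n\ge1$ and all $f_0\in\cF^\beta(L)$,
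\[
E_{f_0}\Pi_\rho\big[\|f-f_0\|_2>M\veps_n\given X\big]\le e^{-n\veps_n^2}.
\]
In particular, $E_{f_0}\Pi_\rho[\|f-f_0\|_2\le M\veps_n\given X]\to1$ as $n\to\infty$.
\end{thm}

The proof is given in Section~\ref{sec:proof}. The last assertion, for densities with $p$--tails, is Theorem~1 of \cite{ACE}. The case $\rho=1$ is Theorem~\ref{thm:one} in the supplement. The next result shows that the rate for oversmoothing priors cannot be improved.

\begin{thm}[Lower bound]\label{thm:lower}
Let $p,L>0$ and $\alpha>\beta>0$. Let $\Pi$ be the prior \eqref{prior} with $h=h_p$, and let $f_{0,k}=Lk^{-1/2-\beta}$. There is a constant $m>0$ such that, for all $\rho\in(0,1]$ and all large $n$,
\[
E_{f_0}\Pi_\rho\big[\|f-f_0\|_2<m\veps_n\given X\big]\le e^{-n\veps_n^2}.
\]
\end{thm}

The proof is given in Section~\ref{app:lower}. For $p\le1$, convergence to zero is Theorem~2 of \cite{ACE}, where it is derived from a detailed study of the modes of the marginal posteriors. Its validity for $1<p<2$ was anticipated there. Lower bounds for Gaussian priors go back to \cite{ic08}.

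\subsection{Varying tails and adaptation}

Now let $\sigma_k>0$ and $p_k\in(0,1]$ be given sequences, and let $\Pi$ be the law of $f_k=\sigma_k\zeta_k$ with independent $\zeta_k\sim h_{p_k}$. Following \cite{ACE}, set
\[
r_k:=k^{-1/2-\beta}/\sigma_k,\qquad z_k:=r_k^{p_k}/p_k,\qquad N_\beta:=\lfloor n^{1/(2\beta+1)}\rfloor .
\]
The symbol $\lesssim$ denotes an inequality up to a constant factor independent of $n$ and $k$.

\begin{thm}\label{thm:adapt}
Let $\beta,L>0$ and $f_0\in\cF^\beta(L)$. Suppose that $r_k^{p_k}\ge8$ for all large $k$, and that $\sum_{k\le N_\beta}z_k\lesssim N_\beta\log^\eta n$ for some $\eta\ge1$ and all large $n$. For every $\rho\in(0,1)$ there is $M>0$ such that, as $n\to\infty$,
\[
E_{f_0}\Pi_\rho\Big[\|f-f_0\|_2\le Mn^{-\frac{\beta}{2\beta+1}}\log^{\eta/2}n\,\Big|\,X\Big]\to1 .
\]
\end{thm}

The proof is given in Section~\ref{app:adapt}. This contains Theorem~3 of \cite{ACE}, which assumes in addition that $\sum_ke^{-z_k/4}<\infty$ and has a factor $\log^{\eta'}n$ with $\eta'>2\eta$.

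\section{Discussion}\label{sec:disc}

Our proof of Theorem~\ref{thm:upper} shares one step with that of \cite{ACE}: at low frequencies, the prior density is bounded from below on a short interval at the true coefficient. This step is the source of the exponent $p(\alpha-\beta)$. The remaining steps are replaced as follows.

At high frequencies, the original proof must show that infinitely many coefficients are simultaneously small. For $\alpha>\beta$ it estimates an infinite product of probabilities, using the stretched exponential tail bound. For $\alpha\le\beta$ it uses a different event and a variance computation for $\sum_k f_k^2$. With the Laplace transform there is no event to construct: Jensen's inequality bounds each term of $\Psi$ by a second moment. This works equally well at $\alpha=\beta$, and the undersmoothing case then follows from the nesting of the classes $\cF^\beta(L)$.

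At low frequencies $k\le N$, we take intervals of length $\sigma_N$ in place of $n^{-1/2}$. The volume factor is then a power of $N!/N^N$, whatever the values of $n$ and $p$. This removes the two product lemmas of the original proof and the distinction between $p\le2$ and $p\ge2$.

Finally, the general contraction theorem, with its Kullback--Leibler neighbourhoods and R\'enyi divergences, is replaced by the Cauchy--Schwarz inequality and the Gaussian moment generating function. No exceptional event for the denominator is needed. The exponential form of the bound matters here: a bound on the expected loss, followed by Markov's inequality, would give contraction only at radius $M_n\veps_n$ with $M_n\to\infty$.

The factorisation of $\Psi$ relies on the loss being a sum over independent coefficients. We do not treat the neural network priors that \cite{ACE} study in random design regression, where this structure is absent.

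\section{Proof of Theorem \ref{thm:upper}}\label{sec:proof}

We write $\|\cdot\|$ for $\|\cdot\|_2$, and recall that $\Psi$ is defined in \eqref{psi}.

\begin{lem}\label{lem:post}
For any prior $\Pi$ on $\ell^2$, any $f_0\in\ell^2$, $\rho\in(0,1)$ and $r>0$,
\[
E_{f_0}\Pi_\rho\big[\|f-f_0\|>r\given X\big]\le\exp\Big\{2\Psi\Big(\frac n{1-\rho}\Big)-\frac{\rho(1-\rho)}4\,nr^2\Big\}.
\]
\end{lem}

\begin{proof}
Write $u=\sqrt n(f-f_0)$ and $v=\sqrt n(g-f_0)$. For $a>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
e^{-2\Psi(an)}=\Big(\int e^{-a\|v\|^2}d\Pi(g)\Big)^2\le\int\Lambda\,d\Pi\cdot\int\frac{e^{-2a\|v\|^2}}{\Lambda(g)}\,d\Pi(g).
\end{equation}
Since $\xi(u)-\xi(v)\sim\mathcal N(0,\|u-v\|^2)$,
\[
\log E_{f_0}\frac{\Lambda(f)}{\Lambda(g)}=\frac{\rho^2}2\|u-v\|^2-\frac\rho2\|u\|^2+\frac\rho2\|v\|^2\le-\frac{\rho(1-\rho)}2\|u\|^2+\rho\|u\|\|v\|+\|v\|^2 .
\]
Bound the denominator of $\Pi_\rho$ from below by \eqref{cs} and apply Tonelli's theorem. For every measurable set $A$, this yields
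\begin{equation}\label{key}
E_{f_0}\Pi_\rho[A\given X]\le e^{2\Psi(an)}\int_A\int e^{-\frac{\rho(1-\rho)}2\|u\|^2+\rho\|u\|\|v\|+(1-2a)\|v\|^2}\,d\Pi(g)\,d\Pi(f).
\end{equation}
Take $a=1/(1-\rho)\ge1$. Then $\rho\|u\|\|v\|\le\rho(1-\rho)\|u\|^2/4+a\|v\|^2$, so the exponent in the integral is at most $-\rho(1-\rho)\|u\|^2/4$. The lemma follows with $A=\{\|u\|^2>nr^2\}$.
\end{proof}

\begin{lem}\label{lem:psi}
Let $\Pi$ be the prior \eqref{prior} with $h$ satisfying \eqref{cond}, and let $\beta\le\alpha$. There is a constant $C$ such that, for all $f_0\in\cF^\beta(L)$, all $t>0$ and all integers $N\ge1$,
\[
\Psi(t)\le C\big(tN^{-2\beta}+N^{1+p(\alpha-\beta)}\big).
\]
\end{lem}

\begin{proof}
By independence, $\Psi(t)=\sum_{k\ge1}\psi_k$, where $\psi_k:=-\log E\,e^{-t(\sigma_k\zeta_k-f_{0,k})^2}\ge0$.

For $k>N$, Jensen's inequality gives
\begin{equation}\label{high}
\psi_k\le t\,E(\sigma_k\zeta_k-f_{0,k})^2\le2t\,(m_2+L^2)\,k^{-1-2\beta},
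\end{equation}
and these terms add up to at most $t(m_2+L^2)N^{-2\beta}/\beta$.

For $k\le N$, restrict the expectation to the event $0\le\sigma_k\zeta_k-f_{0,k}\le\sigma_N$. It confines $\zeta_k$ to an interval of length $\sigma_N/\sigma_k=(k/N)^{1/2+\alpha}\le1$, on which $|\zeta_k|\le Lk^{\alpha-\beta}+1\le(L+1)N^{\alpha-\beta}$. Hence, by \eqref{cond},
\[
\psi_k\le t\sigma_N^2+(\tfrac12+\alpha)\log(N/k)-\log c_0+c_1(L+1)^pN^{p(\alpha-\beta)} .
\]
Now sum over $k\le N$, using $N\sigma_N^2\le N^{-2\beta}$ and $\sum_{k\le N}\log(N/k)=\log(N^N/N!)\le N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\beta>\alpha$, replacing $\beta$ by $\alpha$ enlarges $\cF^\beta(L)$ and leaves $\veps_n$ unchanged. We may therefore assume $\beta\le\alpha$. The number $x:=\veps_n^{-1/\beta}\ge1$ satisfies $nx^{-2\beta}=x^{1+p(\alpha-\beta)}=n\veps_n^2$. Lemma~\ref{lem:psi} with $N=\lceil x\rceil\in[x,2x]$ thus gives, for each $a>0$, a constant $C_a$ independent of $n$ and $f_0$ such that
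\begin{equation}\label{psirate}
\Psi(an)\le C_a\,n\veps_n^2 .
\end{equation}
Apply Lemma~\ref{lem:post} with $r=M\veps_n$, where $\rho(1-\rho)M^2/4=2C_{1/(1-\rho)}+1$.
\end{proof}

\appendix

\section*{Supplementary material}

Section~\ref{app:proofs} proves Theorems~\ref{thm:lower} and~\ref{thm:adapt}. Section~\ref{app:one} deals with the standard posterior.

\section{Remaining proofs}\label{app:proofs}

Both proofs use the following identity, obtained from the substitution $t=2^{1/p}s$:
\begin{equation}\label{mgf}
E\,e^{|\zeta|^p/(2p)}=\frac{\int e^{-|t|^p/(2p)}dt}{\int e^{-|s|^p/p}ds}=2^{1/p}\qquad\text{for }\zeta\sim h_p .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

As in \cite{ic08}, the idea is that a ball of very small prior mass also has small posterior mass. The derivation of \eqref{key} holds for $\rho=1$ as well. With $a=1$, the exponent in its integral is at most $\|u\|\|v\|-\|v\|^2\le\|u\|^2/4$. For the ball $A=\{\|f-f_0\|<r\}$ we thus get
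\begin{equation}\label{small}
E_{f_0}\Pi_\rho[A\given X]\le e^{2\Psi(n)+nr^2/4}\,\Pi[A].
\end{equation}

Set $\kappa:=1+p(\alpha-\beta)>1$ and $b:=2^{-2-\beta}L$. For an integer $J\ge1$, let $\tau:=f_{0,2J}/2$ and choose $r:=\tau\sqrt{J/2}=bJ^{-\beta}$. If $f\in A$, fewer than $J/2$ indices satisfy $|f_k-f_{0,k}|\ge\tau$. Since $f_{0,k}\ge2\tau$ for $k\le2J$, at least $J/2$ indices $k\in(J,2J]$ have $f_k\ge\tau$, and hence $\zeta_k\ge\tau/\sigma_J\ge bJ^{\alpha-\beta}$. With $c:=b^p/(8p)$, Markov's inequality and \eqref{mgf} give, for large $J$,
\[
\Pi[A]\le\Pi\Big[\sum_{J<k\le2J}\frac{|\zeta_k|^p}{2p}\ge2cJ^\kappa\Big]\le2^{J/p}e^{-2cJ^\kappa}\le e^{-cJ^\kappa}.
\]

Take $J=\lceil D\veps_n^{-1/\beta}\rceil$ with $D\ge1$. Then $J^\kappa\ge Dn\veps_n^2$ and $b(2D)^{-\beta}\veps_n\le r\le b\veps_n$. By \eqref{psirate}, the right hand side of \eqref{small} is at most $\exp\{(2C_1+b^2/4-cD)n\veps_n^2\}$ for large $n$. It remains to fix $D\ge1$ with $cD\ge2C_1+b^2/4+1$ and to set $m=b(2D)^{-\beta}$. \qed

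\subsection{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

We first check that, for $p\in(0,1]$ and $\zeta\sim h_p$,
\begin{equation}\label{hp}
E\zeta^2\le8^{1/p}\qquad\text{and}\qquad h_p(t)\ge\tfrac12e^{-|t|^p/p}.
\end{equation}
For the first bound, apply $y^2\le4e^{y/2}$ to $y=|\zeta|^p$, raise it to the power $1/p$ and use \eqref{mgf}. For the second, the normalising constant of $h_p$ equals $2s^{1-s}\Gamma(s)$ with $s=1/p\ge1$. Inserting $y\le se^{y/s-1}$ in $\Gamma(s)=\int_0^\infty y^{s-1}e^{-y}dy$ gives $\Gamma(s)\le s^{s-1}\cdot se^{1-s}\le s^{s-1}$, as required.

For large $k$ we have $r_k\ge8^{1/p_k}\ge1$, so $E\zeta_k^2\le r_k^2$, that is, $\sigma_k^2E\zeta_k^2\le k^{-1-2\beta}$. In particular $\Pi$ is a prior on $\ell^2$. The inequality $r_k\ge1$ also shows that $(\sigma_k)$ is bounded.

Let $t=n/(1-\rho)$ with $n$ large, and write $\Psi(t)=\sum_k\psi_k$ as in Lemma~\ref{lem:psi}. Jensen's inequality, as in \eqref{high}, gives $\sum_{k>N_\beta}\psi_k\lesssim nN_\beta^{-2\beta}\lesssim N_\beta$. For $k\le N_\beta$, restrict the expectation to $0\le\sigma_k\zeta_k-f_{0,k}\le n^{-1/2}$. As $n^{-1/2}\le k^{-1/2-\beta}$, we have $|\zeta_k|\le(L+1)r_k$ on this event, and \eqref{hp} yields
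\[
\psi_k\le t/n+\log(2\sigma_k\sqrt n)+(L+1)z_k .
\]
Therefore $\Psi(t)\lesssim N_\beta\log n+\sum_{k\le N_\beta}z_k\lesssim n^{1/(2\beta+1)}\log^\eta n$. The result follows from Lemma~\ref{lem:post} with $r=Mn^{-\beta/(2\beta+1)}\log^{\eta/2}n$ and $M$ large. \qed

\section{Additional result: the standard posterior}\label{app:one}

Every density with $p$--tails in the sense of \cite{ACE} satisfies the assumptions of the next theorem. Its proof treats high frequencies one coordinate at a time, with Jensen's inequality in the denominator, in the spirit of \cite{cn13}.

\begin{thm}\label{thm:one}
Let $p,\alpha,\beta,L>0$ and $f_0\in\cF^\beta(L)$. Let $\Pi$ be the prior \eqref{prior}, where $h$ satisfies \eqref{cond}, has mean zero and has a finite eighth moment. For $M$ large enough, as $n\to\infty$,
\[
E_{f_0}\Pi\big[\|f-f_0\|_2>M\veps_n\given X\big]\to0 .
\]
\end{thm}

\begin{proof}
As before we may assume $\beta\le\alpha$. Let $K:=\lceil n\veps_n^2\rceil\le2n\veps_n^2$. Since $\veps_n\ge n^{-\beta/(2\beta+1)}$, we have $K\ge n^{1/(2\beta+1)}$. It follows that $K^{-\beta}\le\veps_n$, and that $n\sigma_k^2\le1$ and $nf_{0,k}^2\le L^2$ for $k>K$. The posterior is the product over $k$ of the posteriors of $f_k$ given $X_k$, so the ranges $k\le K$ and $k>K$ can be studied separately.

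\smallskip
\emph{Low frequencies.} In this step $u$, $v$ and $\xi$ are truncated to their first $K$ coordinates. Truncation can only decrease $\Psi$, and for the truncated likelihood
\[
\log\frac{\Lambda(f)}{\Lambda(g)}=\frac{\|v-\xi\|^2-\|u-\xi\|^2}2\le\|v\|^2-\frac{\|u\|^2}4+\frac32\|\xi\|^2 .
\]
Hence \eqref{cs} with $a=1/2$ gives, for any $R>0$,
\[
\Pi\Big[\sum_{k\le K}(f_k-f_{0,k})^2>R\veps_n^2\,\Big|\,X\Big]\le\exp\Big\{2\Psi(n/2)+\frac32\|\xi\|^2-\frac R4n\veps_n^2\Big\}.
\]
With probability tending to one, $\|\xi\|^2\le2K$. By \eqref{psirate}, the expectation of the left hand side therefore tends to zero for a large constant $R$.

\smallskip
\emph{High frequencies.} Fix $k>K$ and put $\lambda(\theta):=\exp(nX_k\theta-n\theta^2/2)$. The posterior of $f_k$ is proportional to $\lambda\,d\pi_k$, where $\pi_k$ is the law of $\sigma_k\zeta_k$. As $\pi_k$ is centred, Jensen's inequality gives
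\[
\int\lambda\,d\pi_k\ge e^{-n\sigma_k^2m_2/2}\ge e^{-m_2/2}.
\]
Let $E_0$ denote expectation when $X_k\sim\mathcal N(0,1/n)$. Since $E_0\lambda(\theta)=1$ for all $\theta$, we obtain $E_0\int f_k^8\,d\Pi(f\given X)\lesssim\sigma_k^8$. The true law of $X_k$ has density $\lambda(f_{0,k})$ with respect to $\mathcal N(0,1/n)$, and $E_0\lambda(f_{0,k})^2=e^{nf_{0,k}^2}\le e^{L^2}$. By the Cauchy--Schwarz inequality,
\[
E_{f_0}\int f_k^4\,d\Pi(f\given X)\le e^{L^2/2}\Big(E_0\int f_k^8\,d\Pi(f\given X)\Big)^{1/2}\lesssim\sigma_k^4 .
\]

Now draw $X\sim P_{f_0}$ and then $f\sim\Pi[\,\cdot\given X]$. Under this joint law the $f_k$ are independent, so $T:=\sum_{k>K}f_k^2$ satisfies
\[
ET\lesssim\sum_{k>K}\sigma_k^2\lesssim\veps_n^2,\qquad\operatorname{Var}T\lesssim\sum_{k>K}\sigma_k^4\lesssim\veps_n^4/K .
\]
By Chebyshev's inequality, $T\le ET+\veps_n^2$ with probability tending to one. Since also $\sum_{k>K}f_{0,k}^2\lesssim K^{-2\beta}\le\veps_n^2$, combining the two ranges of frequencies proves the theorem.
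\end{proof}

\end{document}
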